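# Optimal Storage for Preconditioners which Shift Eigenvalues to ±1, in Large Indefinite Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AINV$\mathcal K$ preconditioners of Fasano and Roma store about one vector for each eigenvalue they shift to $\pm1$. We determine how far this can be improved. We work in exact arithmetic, with symmetric preconditioners that are built from $m$ products with the $n\times n$ system matrix and applied without further products. To place $p$ eigenvalues at $+1$ and $q$ at $-1$, for a set of matrices of positive measure, one must store at least $\max\{p,q\}(n-2m)$ reals, under any semialgebraic encoding. Conversely, $\max\{p,q\}$ vectors suffice once the Lanczos process has found $p+1$ Ritz values above $1$ and $q+1$ below $-1$. For a single cluster we find the least storage exactly, for every $m$. We also compress the AINV$\mathcal K$ preconditioners with identity scaling matrix, leaving the whole preconditioned spectrum unchanged. About half of the vectors are saved when the Ritz values are evenly split in sign and lie beyond the cluster points. For clusters of singular values, with $m\ll n$, no such saving is possible.

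**Keywords:** Limited memory preconditioners, indefinite linear systems, Lanczos process, lower bounds.

## 1 Introduction

We consider a sequence of symmetric linear systems
$$Ax=b_i,\qquad A\in\mathbb R^{n\times n},$$
where $n$ is large and $A$, possibly indefinite, is available only through products with vectors. A preconditioner $M$ computed during the first solve is kept for the later ones, so its storage and its cost per application are paid throughout.

Fasano and Roma [8] build such an $M$ from $h$ Lanczos steps. It is positive definite, it needs $h+1$ vectors, and it moves at least $h-2$ eigenvalues to $\pm1$. They present this storage as an advantage over the $2h$ vectors of the general *LMP* preconditioners [13], which include those of [15]. The Ritz variant in [13], the indefinite version [12] and the later class [1] also keep at least one vector per eigenvalue. We ask whether that is necessary.

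A small example suggests that it is not. If $A=\mathrm{diag}(\theta,-\theta)$ with $\theta>1$, and $u=\sqrt{(\theta^2-1)/2}\,(1,1)^T$, then $(I+uu^T)^{-1}A$ has the eigenvalues $+1$ and $-1$. One vector has moved two eigenvalues. We show that the effect can be obtained from Lanczos data alone, and that it cannot be improved for $m\ll n$: *the storage is governed by the largest multiplicity, and not by the number of shifted eigenvalues.*

For preconditioners of the form identity plus low rank, a lower bound follows at once from a rank count. The difficulty is to exclude all other representations, such as banded factors, hierarchical formats or fast transforms. A plain count of parameters does not help, since an eigenvalue of multiplicity $k$ imposes only $k(k+1)/2$ conditions [9]. The factor $n$ comes from the part of $A$ which has not been observed. We prove that the least number of stored reals which gives multiplicity $k$ after $m$ adaptive products, on a set of matrices of positive measure, is exactly
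$$d(n,m,k)=\frac{k(k+1)}2+k(n-m)-(k-1)\min\{m-k,\;n-m\}.\tag{1.1}$$
Thus each further product saves $2k-1$ reals until $m$ reaches $(n+k)/2$, and only one real afterwards.

Several ingredients are classical. The effect of low rank updates on a fully known spectrum is described in [11, 18], and the absolute values of [8] come from [10]. Augmentation preconditioners for saddle point matrices also produce both $+1$ and $-1$ from one correction [14]. Pole placement [6] relocates many eigenvalues by a nonsymmetric rank one update. In [16] Krylov bases are compressed at the price of new products with $A$ at each use, which our model excludes. We take the conditioning of Gaussian matrices on adaptive products from [17]. That technique and its relatives have been used to bound the number of products [4, 7]. We are not aware of an earlier bound like (1.1), or of the compression in Theorem 3.1.

The paper is organized as follows. Section 2 fixes the setting and Section 3 gives the constructions. Section 4 proves (1.1). Section 5 treats singular values and inexact clusters, and Section 6 concludes.

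As for notation, $e_j$ is the $j$-th unit vector, $\|\cdot\|$ is the Euclidean norm, and $C\succ0$ means that $C$ is positive definite. Multiplicities are geometric. When $M\succ0$, the geometric and algebraic multiplicities for $MA$ agree.

## 2 Preliminaries

### 2.1 The AINV$\mathcal K$ preconditioners

After $h<n$ steps without breakdown, the Lanczos process gives
$$AR_h=R_hT_h+\rho\,u_{h+1}e_h^T,\tag{2.1}$$
where $R_{h+1}=(R_h\mid u_{h+1})$ has orthonormal columns and $T_h$ is tridiagonal. The eigenvalues of $T_h$ are the *Ritz values*.

Let $T_h$ be nonsingular. We call $N$ an *absolute value* of $T_h$ if $N\succ0$ and $(N^{-1}T_h)^2=I$. Both matrices denoted by $|T_h|$ in [8] are of this kind. With the scaling matrix $D=I_n$, the preconditioners of [8] are
$$M(N)=I-R_{h+1}R_{h+1}^T+R_{h+1}\begin{pmatrix}\delta^2N&ae_h\\ ae_h^T&1\end{pmatrix}^{-1}R_{h+1}^T,\tag{2.2}$$
where $\delta\ne0$ and $a$ are such that the inverse exists. We put $\tau=\delta^{-2}$.

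Suppose $T_h$ has $p$ positive and $q$ negative eigenvalues. The spaces $\mathcal X_\pm=\ker(T_h\mp N)$ have dimensions $p$ and $q$. They are $T_h$-orthogonal, and $\pm T_h$ is positive definite on $\mathcal X_\pm$. If $x\in\mathcal X_\pm$ and $e_h^Tx=0$, then $M(N)AR_hx=\pm\tau R_hx$. Hence $\tau$ and $-\tau$ have multiplicities at least $p-1$ and $q-1$.

### 2.2 The storage we count

**Definition 2.1** *A* scheme with $m$ products *chooses vectors $s_1,\dots,s_m$, each a Borel function of the earlier products. It returns a nonsingular symmetric matrix $M$, which is a Borel function of the* transcript *$(s_j,As_j)_{j\le m}$. The scheme has* storage at most $d$ *if all its outputs lie in a countable union of semialgebraic sets of dimension at most $d$.*

This covers every $M$ which can be rebuilt from $d$ reals and finitely many bits by arithmetic operations, roots and comparisons. The work spent in finding those reals is unrestricted. Randomized schemes are covered by fixing the random seed.

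We may assume that the $s_j$ are orthonormal. We write $S_j=(s_1\cdots s_j)$, $\mathcal S_j$ for its range, and $\Pi_j=I-S_jS_j^T$.

In the lower bounds $A$ is drawn from the Gaussian orthogonal ensemble (GOE), whose null sets are the Lebesgue null sets. Given the first $j$ products, the compression of $A$ to $\mathcal S_j^\perp$ is again GOE. This follows by induction from orthogonal invariance and the independence of the entries (see [17]). In particular, given the past, the new information
$$y_j=\Pi_jAs_{j+1}\tag{2.3}$$
is Gaussian on $\mathcal S_j^\perp$, with covariance $\Pi_j+s_{j+1}s_{j+1}^T$.

## 3 Preconditioners with fewer vectors

We first show that a better choice of absolute value shortens (2.2) without any change in the spectrum. Let $p_>,q_>$ count the Ritz values in $(\tau,\infty)$ and $(-\infty,-\tau)$. Let $p_<,q_<$ count those in $(0,\tau)$ and $(-\tau,0)$. Set
$$\nu=\min\{p_>,q_>\}+\min\{p_<,q_<\}.$$

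**Theorem 3.1 [Compression]** *Let $T_h$ be nonsingular and let $N$ be an absolute value of $T_h$. From $T_h$, $N$ and $\delta$ one can compute another absolute value $N'$ such that:*

*a) $M(N')$ is congruent to $M(N)$, and $M(N')A$ is similar to $M(N)A$;*

*b) $M(N')-I$ has rank at most $h-\nu+3$, and at most $h-\nu+2$ if $a=0$.*

*If $\tau$ is smaller than the moduli of all Ritz values, or larger than all of them, then $h-\nu=\max\{p,q\}$.*

**Proof:** Write $T=T_h$. If $\nu\le2$, take $N'=N$. Otherwise form $\nu$ disjoint pairs of Ritz values $\theta>0>\theta'$, with $\theta$ and $|\theta'|$ on the same side of $\tau$. The polynomial $g(t)=t(t^2-\tau^2)$ has opposite signs at $\theta$ and $\theta'$. If $z,z'$ are the corresponding unit eigenvectors, set
$$v=|g(\theta)|^{-1/2}z+|g(\theta')|^{-1/2}z',\qquad v_\pm=(T\pm\tau I)v.$$
Then $v_+^TTv_-=v^Tg(T)v=0$. With
$$\alpha=\frac{\theta+\tau}{|\theta-\tau|}>1,\qquad \beta=\frac{|\theta'|+\tau}{\big||\theta'|-\tau\big|}>1,$$
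we also have $v_+^TTv_+=\alpha-\beta^{-1}>0$ and $v_-^TTv_-=\alpha^{-1}-\beta<0$. Different pairs lie in orthogonal $T$-invariant planes.

In the span of these $\nu$ vectors $v$, choose a subspace $\mathcal V$ of dimension $\nu-2$ on which $e_h^Tv=e_h^TTv=0$. The spaces $\mathcal Y_\pm=(T\pm\tau I)\mathcal V$ have dimension $\nu-2$ and are $T$-orthogonal, and $\pm T$ is positive definite on $\mathcal Y_\pm$. Both are $T$-orthogonal to $f=T^{-1}e_h$.

Since $p,q\ge\nu$, there are subspaces $\mathcal Z_\pm\subset\mathcal X_\pm\cap e_h^\perp$ of dimension $\nu-2$, and they have the same properties. The form $T$ is nondegenerate on $\mathcal Y_+\oplus\mathcal Y_-$ and on $\mathcal Z_+\oplus\mathcal Z_-$, so $f$ belongs to neither sum. Hence there is a linear bijection
$$\mathcal Y_+\oplus\mathcal Y_-\oplus\mathbb Rf\ \to\ \mathcal Z_+\oplus\mathcal Z_-\oplus\mathbb Rf$$
which preserves the form $T$, maps $\mathcal Y_\pm$ onto $\mathcal Z_\pm$ and fixes $f$.

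Witt's theorem [2] states that an isometry between two subspaces of a nondegenerate quadratic space extends to the whole space. We obtain $\Gamma$ with $\Gamma^TT\Gamma=T$ and $\Gamma f=f$, and consequently $\Gamma^Te_h=e_h$. Set $N'=\Gamma^TN\Gamma$. Since $N'^{-1}T=\Gamma^{-1}N^{-1}T\Gamma$, this is an absolute value of $T$.

Take an orthonormal basis which begins with the columns of $R_{h+1}$, and partition after the first $h$ vectors. The off-diagonal blocks of $A$ and of $M(N)^{-1}$ are then multiples of $e_he_1^T$. Thus $\hat\Gamma=\mathrm{diag}(\Gamma,I)$ satisfies
$$\hat\Gamma^TA\hat\Gamma=A,\qquad \hat\Gamma^TM(N)^{-1}\hat\Gamma=M(N')^{-1},$$
which proves *a)*.

For $w\in\mathcal Y_\pm$ we have $N'w=\pm\Gamma^TT\Gamma w=\pm Tw$. Adding these relations for $w=(T\pm\tau I)v$, with $v\in\mathcal V$, gives $N'Tv=\tau Tv$. As $e_h^TTv=0$, the matrix $M(N')$ fixes $R_hTv$. It therefore fixes a subspace of dimension $\nu-2$ of the range of $R_{h+1}$. If $a=0$ it fixes $u_{h+1}$ too. This proves *b)*. Under the last hypothesis, $\nu=\min\{p,q\}$. □

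**Remark 3.1** Consider the random matrices of [8, Section 7.1], with $\delta=1$, $a=0$ and $h$ fixed and even. By the semicircle law, as $n\to\infty$ the Ritz values divided by $\sqrt{100n/3}$ converge in probability to $2\cos(j\pi/(h+1))$, $1\le j\le h$. So with probability tending to one, $h/2+2$ vectors give exactly the same preconditioned spectrum.

**Remark 3.2** The saving has a price. Every absolute value satisfies $\det N=|\det T_h|$. If all Ritz values exceed $\tau$ in modulus and $\delta^2N-I$ has rank $r$, it follows that $\|\delta^2N\|\ge(\delta^{2h}|\det T_h|)^{1/r}$. Halving $r$ squares this bound, so $M$ itself may become worse conditioned. Also, the construction needs all the Lanczos vectors once, before they are discarded.

### 3.1 One vector for several eigenvalues

If the rest of the spectrum need not be reproduced, the additive constants disappear and any number of clusters can share the same vectors. Let $\tau_1,\dots,\tau_c$ be distinct nonzero reals. Let $J_j$ be the open interval which starts at $\tau_j$ and extends away from the origin, up to the next $\tau_i$ or to infinity.

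**Theorem 3.2 [Assignment]** *Suppose (2.1) holds with $h=m$, and each $J_j$ contains at least $k_j+c-1$ Ritz values. Let $k=\max_jk_j$. Without further products one can compute $U\in\mathbb R^{n\times k}$ such that, for $M=(I+UU^T)^{-1}\succ0$, each $\tau_j$ is an eigenvalue of $MA$ of multiplicity at least $k_j$.*

**Proof:** For $1\le i\le k+c-1$ let $I_i=\{j: i\le k_j+c-1\}$. Form disjoint groups of Ritz values, the $i$-th containing one value $\theta_j\in J_j$ for each $j\in I_i$. Within that group define
$$w_j=\Big(\frac{\theta_j}{\tau_j}-1\Big)\prod_{l\in I_i\setminus\{j\}}\frac{1-\theta_j/\tau_l}{1-\theta_j/\theta_l}.$$
Each factor is positive, because $\theta_j/\tau_j>1$ and $\theta_j$ does not lie between $\tau_l$ and $\theta_l$. Partial fractions give
$$1-t\,\varphi_i(t)=\prod_{l\in I_i}\frac{1-t/\tau_l}{1-t/\theta_l},\qquad\text{where}\quad \varphi_i(t)=\sum_{j\in I_i}\frac{w_j}{\theta_j-t}.$$
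Thus $\varphi_i(\tau_j)=1/\tau_j$ for $j\in I_i$.

Let the $i$-th column of $W$ combine the unit eigenvectors of $T_m$ in the $i$-th group, with coefficients $\sqrt{w_j}$. Put $W_j=(T_m-\tau_jI)^{-1}W$, the inverse being taken on the span of the selected eigenvectors. Then $W^TW_j=\mathrm{diag}_i\{\varphi_i(\tau_j)\}$.

Choose successively orthonormal vectors $o_1,\dots,o_k\in\mathbb R^{k+c-1}$ such that $o_l$ is supported on the first $l+c-1$ coordinates and $\zeta_l=e_m^TW_jo_l$ does not depend on $j$. At step $l$ there are $l+c-1$ unknowns and $l+c-2$ homogeneous conditions, so this is possible. With $O=(o_1\cdots o_k)$, set
$$U=R_mWO+\rho\,u_{m+1}\zeta^T,\qquad X_j=R_mW_jO.$$
By (2.1), $(A-\tau_jI)X_j=U$. For $l\le k_j$, the support of $o_l$ gives $U^TX_je_l=e_l/\tau_j$. The vectors $X_je_l$, $l\le k_j$, are therefore independent, and
$$\big(A-\tau_j(I+UU^T)\big)X_je_l=Ue_l-Ue_l=0.\qquad\square$$

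Note that $M=I-\tilde U\tilde U^T$ with $\tilde U=U(I+U^TU)^{-1/2}$, so only $k$ vectors are stored.

## 4 The least possible storage

The first lemma says that a scheme can only create eigenvectors in the space it has probed.

**Lemma 4.1** *Let $P$ be a symmetric matrix determined by the transcript. Then almost surely $\ker(A-P)\subset\mathcal S_m$.*

**Proof:** With respect to $\mathcal S_m\oplus\mathcal S_m^\perp$ write
$$A-P=\begin{pmatrix}E&C^T\\ C&Z\end{pmatrix}.\tag{4.1}$$
Given the transcript, $E$ and $C$ are fixed and $Z$ has a density. Let $k_0=\dim(\ker E\cap\ker C)$.

At the complex point $Z=\mathrm iI$ the Schur complement is $E+\mathrm iC^TC$. If it annihilates $x$, the imaginary part of $x^*(E+\mathrm iC^TC)x$ gives $Cx=0$, and then $Ex=0$. So the nullity at this point is $k_0$, and some minor of order $n-k_0$ is a nonzero polynomial in $Z$. Almost surely this minor does not vanish, and the kernel reduces to $\ker E\cap\ker C$. □

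**Lemma 4.2** *Let $\mathcal P$ be semialgebraic of dimension at most $d$, and let $\mathcal W\subset\mathcal P\times\mathbb R^l$ be semialgebraic. Suppose that for every $P$ the set $\{y:(P,y)\in\mathcal W\}$ has codimension at least $\gamma$. Then, for almost every $y$, the set $\{P:(P,y)\in\mathcal W\}$ has dimension at most $d-\gamma$. It is empty if $d<\gamma$.*

**Proof:** By Hardt's triviality theorem [3, Section 9.3], a semialgebraic map splits into finitely many products of a base with a fibre. Projecting on $\mathcal P$ gives $\dim\mathcal W\le d+l-\gamma$. Projecting on $\mathbb R^l$ shows that the fibres over bases of dimension $l$ have dimension at most $d-\gamma$. The other bases are null sets. □

**Theorem 4.3 [Lower Bound]** *Let $1\le k\le m\le n$. If a scheme with $m$ products has storage $d<d(n,m,k)$, then for almost every symmetric $A$ the multiplicity of $1$ as an eigenvalue of $MA$ is less than $k$.*

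**Proof:** The multiplicity equals $\dim\ker(A-M^{-1})$, and inversion preserves semialgebraic dimension. By Lemma 4.1, it suffices to fix a semialgebraic set $\mathcal P$ of symmetric matrices, of dimension at most $d$, and prove that almost surely
$$\dim\big(\mathcal S_m\cap\ker(A-P)\big)<k\qquad\text{for all }P\in\mathcal P.\tag{4.2}$$
We follow all the candidates $P$ at once. Put $F=A-P$ and
$$\mathcal N_j=\{x\in\mathcal S_j:S_j^TFx=0\},\qquad \kappa_j=\dim(\mathcal S_j\cap\ker F),\qquad r_j=\dim F\mathcal N_j.$$
These depend only on $P$ and the first $j$ products, and $\dim\mathcal N_j=\kappa_j+r_j$. Since $F\mathcal N_j\subset\mathcal S_j^\perp$, the number $\gamma_j=n-j-r_j$ is nonnegative.

*The possible steps.* Let $s=s_{j+1}$. Suppose first that $s$ is not orthogonal to $F\mathcal N_j$. Testing $x+\beta s\in\mathcal N_{j+1}$, with $x\in\mathcal S_j$, against $\mathcal N_j$ gives $\beta=0$. Hence $\mathcal N_{j+1}$ is the hyperplane $s^TFx=0$ of $\mathcal N_j$.

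Suppose instead that $s\perp F\mathcal N_j$. Then $S_j^TFs$ lies in the range of the symmetric matrix $S_j^TFS_j$. So there is $x_0\in\mathcal S_j$ with $w=F(s+x_0)\in\mathcal S_j^\perp$. Both $x_0$ and $w-y_j$ are determined by $P$ and the past, where $y_j$ is as in (2.3). If $s^Tw\neq0$, then $\mathcal N_{j+1}=\mathcal N_j$. If $s^Tw=0$, then $\mathcal N_{j+1}=\mathcal N_j\oplus\mathbb R(s+x_0)$, and $\kappa$ increases exactly when $w\in F\mathcal N_j$.

There are thus four types of step. The last three rows assume $s\perp F\mathcal N_j$.

| type | condition | change of $\kappa$ | change of $r$ | change of $\gamma$ | cost |
|---|---|---|---|---|---|
| 1 | $s\not\perp F\mathcal N_j$ | $0$ | $-1$ | $0$ | $0$ |
| 2 | $s^Tw\ne0$ | $0$ | $0$ | $-1$ | $0$ |
| 3 | $s^Tw=0$, $w\notin F\mathcal N_j$ | $0$ | $+1$ | $-2$ | $1$ |
| 4 | $w\in F\mathcal N_j$ | $+1$ | $0$ | $-1$ | $\gamma_j$ |

For fixed $P$ and fixed past, a step of a given type confines $y_j$ to an affine subspace of $\mathcal S_j^\perp$ whose codimension is the stated cost.

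*Dimension count.* Fix a sequence of $j$ types; it determines $r_j$ and $\gamma_j$. Given the transcript, the candidates which follow this sequence form a semialgebraic set. Its dimension is a semialgebraic, hence Borel, function of the transcript. Since $y_j$ has a conditional density, Lemma 4.2 and induction on $j$ show that almost surely this dimension is at most $d$ minus the total cost. In particular the set is empty if the cost exceeds $d$. There are finitely many sequences, so this holds for all of them together.

*The cheapest sequence.* Consider a sequence followed by some candidate with $\kappa_m\ge k$, and put $r=r_m$. It has at least $k$ steps of type 4 and at least $r$ of type 3, so $r\le m-k$. Moreover $\gamma_m=n-m-r\ge0$. The numbers $\gamma_j$ never increase, and they decrease at every step of type 4. Thus the last $k$ such steps cost at least $\gamma_m+k,\dots,\gamma_m+1$. The total cost is at least
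$$r+k(n-m-r)+\frac{k(k+1)}2\ \ge\ d(n,m,k)\ >\ d.$$
Almost surely no candidate follows such a sequence, which proves (4.2). □

**Corollary 4.4 [Optimal Storage]** *Let $k=\max\{p,q\}\ge1$ and $p+q+2\le m<n$. Consider schemes with $m$ products which give $+1$ and $-1$ multiplicities at least $p$ and $q$, on a set of matrices of positive measure. Their least storage lies between $k(n-2m)$ and $kn$. The upper bound is attained with $M\succ0$ whenever there are $p+1$ Ritz values above $1$ and $q+1$ below $-1$.*

**Proof:** Apply Theorem 4.3 to $M$ and to $-M$, and note that $d(n,m,k)\ge k(n-2m)$. For the upper bound use Theorem 3.2 with the points $\pm1$. For a fixed starting vector, its hypothesis holds on a nonempty open set of matrices. □

The same argument applies to any prescribed points $\tau_j$, with $k=\max_jk_j$. It also shows that, for fixed $h$ and large $n$, the compressed preconditioner of Theorem 3.1 is nearly optimal. When $a=0$ and $h-\nu=\max\{p,q\}$, it is within three vectors, up to $O(h^2)$ reals, of the least storage for the multiplicities $p-1$ and $q-1$.

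### 4.1 An explicit example attaining the bound

**Proposition 4.5 [Sharpness]** *Let $1\le k\le m\le n$. There is a scheme with $m$ products and storage $d(n,m,k)$ which, for almost every $A$ with $A-I\succ0$, returns $M\succ0$ such that $1$ has multiplicity at least $k$ for $MA$.*

**Proof:** Let $r=\min\{m-k,n-m\}$ and $l=m-k-r$. We perform block elimination on $A-M^{-1}$, choosing $M^{-1}-I$ as we proceed. We maintain a matrix $H\succ0$, initially $A-I$, whose products can be simulated by one product with $A$ each.

First read $l$ columns of $H$ and eliminate these coordinates. The Schur complement has both required properties, and nothing is stored.

Next repeat the following step $r$ times. Write
$$H=\begin{pmatrix}t&b&u^T\\ b&\eta&v^T\\ u&v&\hat H\end{pmatrix}$$
and read only the first column. Store $t>0$, and add it to the corresponding diagonal entry of $M^{-1}$. This turns the leading entry into zero. If $b\ne0$, eliminating the first two coordinates leaves
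$$\hat H-\frac{uv^T+vu^T}{b}+\frac{\eta\,uu^T}{b^2}=L^THL,\qquad Lx=\Big(0,\,-\frac{u^Tx}b,\,x\Big).$$
The map $L$ is known and injective. So the new matrix is positive definite and costs one product per application, although $\eta$ and $v$ were never read.

Each $b$ is a rational function of $A$. None vanishes identically, as one sees from a block diagonal $A$ with suitable $2\times2$ blocks. Hence all the steps succeed for almost every $A$.

The remaining matrix $H$ has order $n'=n-m+k-r\ge k$. Read its first $k$ columns $Y$, and let $Y_0\succ0$ be their leading $k\times k$ block. Add $YY_0^{-1}Y^T$ to the trailing block of $M^{-1}$. The final Schur complement $H-YY_0^{-1}Y^T$ annihilates $e_1,\dots,e_k$. Thus $A-M^{-1}$ has nullity at least $k$, and $M^{-1}\succeq I$.

We used $l+r+k=m$ products, and stored $r+kn'-k(k-1)/2=d(n,m,k)$ reals. □

### 4.2 Computational cost

Suppose $M$ is applied by a straight-line program of additions, subtractions and $\mu$ multiplications by stored constants. There are countably many such programs, so the storage is at most $\mu$; this is the usual counting argument of algebraic complexity [5]. By Corollary 4.4, $\mu\ge k(n-2m)$.

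Theorem 3.2 needs $2kn$ multiplications, against the count $2(h+1)n+(h+1)^2$ in [8]. For $p=q\approx h/2$ the cost is about halved. When $m\ll n$, such programs can gain at most one further factor of about two.

It is essential that $M$ be applied without $A$. For $A\succ0$, the *LMP* preconditioner built on $k$ coordinate vectors can be applied from $k(k+1)/2$ stored reals, at the price of two new products each time.

## 5 Further issues: singular values and inexact clusters

If $a=0$ and $N=(T_h^2)^{1/2}$, then $M(N)A$ also has at least $h-2$ singular values equal to $\tau$ [8, Theorem 3.1]. For this property the storage of [8] is essentially optimal.

**Theorem 5.1 [Singular Values]** *Let $n\ge2m$. If a scheme with $m$ products has storage $d<k(n-2m+2)$, then for almost every $A$ fewer than $k$ singular values of $MA$ equal $1$.*

**Proof:** See the Appendix. □

Applied to $M/\tau$, this shows that $h-2$ such singular values require $(h-2)(n-2h+2)$ reals. For $h\ll n$, a substantial compression must therefore give up part of this cluster.

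The next result shows that the law of Corollary 4.4 does not depend on exact multiplicities, nor on semialgebraic encodings.

**Theorem 5.2 [Inexact Clusters]** *Fix $n\ge2m$, $k\le m$, $\Lambda>0$, and a bounded set $\mathcal A$ of symmetric matrices of positive measure.*

*a) Suppose that for each small $\varepsilon$ a scheme with $m$ products has at most $2^{B(\varepsilon)}$ possible outputs, all with $M\succ0$ and $\|M^{-1}\|\le\Lambda$. Suppose it places $k$ eigenvalues of $MA$ in $[1-\varepsilon,1+\varepsilon]$ for every $A\in\mathcal A$. Then*
$$\liminf_{\varepsilon\to0}\frac{B(\varepsilon)}{\log_2(1/\varepsilon)}\ge\frac{k(n-2m+2)}2.$$
*The same holds for a cluster at $-1$.*

*b) For almost every $A$ satisfying the hypotheses of Theorem 3.2, the matrix $U$ can be rounded to $\frac12k(n+m)\log_2(1/\varepsilon)+O(1)$ bits so that $k_j$ eigenvalues remain within $O(\varepsilon)$ of each $\tau_j$. The constants may depend on $A$.*

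**Proof:** See the Appendix. □

## 6 Conclusions

For generic matrices and $m\ll n$, shifting $p$ eigenvalues to $+1$ and $q$ to $-1$ takes $\max\{p,q\}$ stored vectors, provided the required Ritz values have been found. The storage of [8] is therefore essentially optimal for definite matrices and for singular values. For balanced indefinite spectra it is about twice the optimum, and the excess can be removed without changing any eigenvalue.

We have determined the lower order terms exactly only for one cluster. The lower bounds do not apply to classes of measure zero, such as matrices with a fixed sparsity pattern. We report no numerical experiments, and Remark 3.2 suggests that the behaviour in floating point arithmetic needs a separate study.

## A Appendix

**Proof of Theorem 5.1.** Put $W=M^{-2}$. The number of unit singular values of $MA$ is $\dim\ker(A^2-W)$. Let
$$\mathcal K_j=\{z\in\mathcal S_j:Az\in\mathcal S_j\}.$$

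We first show that almost surely $\ker(A^2-W)\subset\mathcal K_m$. Fix the transcript, and let $Z$ be the unobserved block of $A$. For almost every $Z$ the rank of $A^2-W$ is maximal over all $Z$. At such a point the derivative of $A^2-W$ with respect to $Z$, compressed to the kernel, must vanish. Every kernel vector $z$ then satisfies $(\Pi_mz)^T\Delta\,(\Pi_mAz)=0$ for all symmetric $\Delta$. Hence $z\in\mathcal S_m$ or $Az\in\mathcal S_m$.

If $z=S_m\xi$, then $A$ maps $AS_m\xi$ to $WS_m\xi$. If $Az=S_m\xi$, then $z=W^{-1}AS_m\xi$, and $A$ maps this vector to $S_m\xi$. In both cases $Au(\xi)=v(\xi)$, where the linear maps $u,v$ are fixed by the transcript.

For a given $\xi$ with $\Pi_mu(\xi)\ne0$, this equation has codimension at least $n-m$ in $Z$. Unit vectors $\xi$ form a set of dimension $m-1<n-m$. So almost surely no such $\xi$ solves the equation, and $u(\xi)\in\mathcal S_m$. In both cases $z\in\mathcal K_m$.

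Next consider step $j+1$, with $s=s_{j+1}$. If $\mathcal K_{j+1}\not\subset\mathcal S_j$, then $y_j\in\mathbb Rs+\Pi_jA\mathcal S_j$. This subspace has dimension at most $j+1<n-j$, so the event has probability zero. Thus
$$\mathcal K_{j+1}=\{z\in\mathcal S_j:Az\in\mathcal S_{j+1}\}.$$
This space is known before the product $As$. It is either $\mathcal K_j$ or $\mathcal K_j\oplus\mathbb Rz_*$, where $Az_*=s+x_0$ with $x_0\in\mathcal S_j$.

For a candidate $W$, the dimension of $\mathcal K_j\cap\ker(A^2-W)$ therefore grows by at most one per step. It grows only if
$$As+Ax_0-Wz_*\in(A^2-W)\mathcal K_j.$$
The right-hand side is known from the past and has dimension at most $j$. So growth confines $y_j$ to an affine subspace of codimension at least $n-2j\ge n-2m+2$.

The candidates $M^{-2}$ lie in countably many semialgebraic sets of dimension at most $d$. Apply Lemma 4.2 inductively, as in Theorem 4.3. Since $d<k(n-2m+2)$, almost surely no candidate has $k$ steps of growth. □

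**Proof of Theorem 5.2.** *a)* The constants below do not depend on $\varepsilon$. Let $\alpha>0$ be the GOE probability of $\mathcal A$. Call a transcript *good* if the conditional probability of $\mathcal A$ is at least $\alpha/2$. Good transcripts have probability at least $\alpha/2$.

Put $P=M^{-1}$ and $F=A-P$. For $A\in\mathcal A$, the matrix
$$F=P^{1/2}(M^{1/2}AM^{1/2}-I)P^{1/2}$$
is bounded and has $k$ singular values at most $\Lambda\varepsilon$. Hence $\det F=O(\varepsilon^k)$.

For a good transcript, $\det F$ is a polynomial of degree at most $n$ in the unobserved block of $A$. It is $O(\varepsilon^k)$ on a set of Gaussian measure at least $\alpha/2$. Polynomials of bounded degree whose coefficient vector has unit norm form a compact set. So the probability that one of them is smaller than $t$ in modulus tends to zero with $t$, uniformly. It follows that all the coefficients of $\det F$ are $O(\varepsilon^k)$. Evaluating (4.1) at $Z=\mathrm iI$ gives
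$$\det(E+\mathrm iC^TC)=O(\varepsilon^k).$$

The blocks $E$ and $C$ are bounded. For a unit vector $x\in\mathbb C^m$ put $\omega=\|(E+\mathrm iC^TC)x\|$. Then $\|Cx\|^2\le\omega$ and $\|Ex\|\le\omega+\|C\|\sqrt\omega$, so $\|FS_mx\|^2=O(\omega)$. By the minimax characterization of singular values,
$$\det(S_m^TF^2S_m)=O(\varepsilon^k).\tag{A.1}$$

Now fix one possible output $P$, and let $0<\sigma<n-2m+2$. The square root of the determinant in (A.1) is
$$\prod_{j=0}^{m-1}\mathrm{dist}(Fs_{j+1},F\mathcal S_j).$$
Each factor is at least the distance of $y_j$ from an affine subspace of $\mathcal S_j^\perp$, fixed by the past, of codimension at least $n-2m+2$. By (2.3), its conditional moment of order $-\sigma$ is bounded by a constant. Markov's inequality shows that (A.1) has probability $O(\varepsilon^{k\sigma/2})$.

A union bound over the outputs gives $\alpha/2\le2^{B(\varepsilon)}O(\varepsilon^{k\sigma/2})$. Let $\varepsilon\to0$, and then $\sigma\to n-2m+2$. For a cluster at $-1$, replace $A$ by $-A$.

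*b)* Choose $m$ rows of $R_m$ which form a nonsingular matrix. Round the other $n-m$ rows of $U$ to accuracy $\sqrt\varepsilon$. Adjust the chosen rows of $U$ so that the total change $\Delta$ satisfies $R_m^T\Delta=0$, and round them to accuracy $\varepsilon$. This uses the stated number of bits, and gives $\Delta=O(\sqrt\varepsilon)$ and $R_m^T\Delta=O(\varepsilon)$.

By Lemma 4.1, for almost every $A$ the kernel of $A-\tau_j(I+UU^T)$ lies in the range of $R_m$. The perturbation $-\tau_j(U\Delta^T+\Delta U^T+\Delta\Delta^T)$ is $O(\sqrt\varepsilon)$, and its compression to this kernel is $O(\varepsilon)$. The Schur complement on the kernel is therefore $O(\varepsilon)$, so the perturbed matrix has at least $k_j$ eigenvalues of size $O(\varepsilon)$. Congruence by the square root of the rounded preconditioner gives $k_j$ eigenvalues within $O(\varepsilon)$ of $\tau_j$. □
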